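# Necessary and Sufficient Conditions for Universal Consistency of Neural Network Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network with one hidden layer of $k_n$ sigmoidal neurons, whose output weights have absolute sum at most $\beta_n$, is fitted to $n$ observations in $\mathbb R^d$ by minimizing the empirical $L_p$-error. We determine how fast $k_n$ and $\beta_n$ may grow if all minimizers are to be almost surely consistent for all distributions. With $q=2d/(d+1)$, the condition is $\beta_n^p(\log n+\min(k_n,n)^{1-p/q})=o(n)$. It is always necessary. It is sufficient for every sigmoid if $p\ge q$ or $k_n\ge n$, and for all the usual sigmoids if $p>1$ or $k_n\ge\log^5n$. In the remaining cases it becomes sufficient with an extra factor $\sqrt{\log n}$.**

***Index Terms*— Regression estimation, universal consistency, neural networks, empirical risk minimization, covering numbers, sieves.**

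## I. Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$, let $\mu$ be the distribution of $X$, and suppose that $\mathbf E|Y|^p<\infty$ for a given $p\in[1,\infty)$. Write $\|\cdot\|$ for the $L_p$ norm under the law of $(X,Y)$. The error of a predictor $f$ and the best possible error are

$$J_p(f)=\|f(X)-Y\|,\qquad J_p^*=\inf_fJ_p(f),$$

the infimum being over all measurable functions. An estimate $m_n$ is a predictor built from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. Its error $J_p(m_n)$ is computed with the data held fixed.

*Definition 1:* The sequence $\{m_n\}$ is *universally consistent* if $J_p(m_n)\to J_p^*$ almost surely (a.s.) whenever $\mathbf E|Y|^p<\infty$.

Lugosi and Zeger [13, Theorem 3] minimized the empirical error over networks with $k_n\to\infty$ neurons and output weights of absolute sum at most $\beta_n\to\infty$. They proved universal consistency under the conditions

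$$\frac{k_n\beta_n^{2p}\log(k_n\beta_n)}{n}\to0,\qquad \beta_n^{2p}=o(n^{1-\delta})\ \text{ for some }\delta>0.\tag{1}$$

Our main result, Theorem 3, replaces (1) by

$$\Delta_n:=\frac{\beta_n^p}{n}\Big(\log n+\min(k_n,n)^{1-p/q}\Big)\to0,\qquad q=\frac{2d}{d+1},\tag{2}$$

and shows that (2) cannot be weakened. The cases in which a logarithmic gap remains are listed in Remark 5.

Section II defines the estimates and reviews earlier work. Sections III and IV reduce consistency to a bound on covering numbers, which is proved in Sections V and VI. Section VII contains the main theorem. Three of its consequences are the following.

*Remark 1 (Least Squares):* Since $q<2$, the second term in (2) is irrelevant for $p\ge2$. For every sigmoid, dimension, and growing width, the exact condition is then $\beta_n^p\log n/n\to0$.

*Remark 2 (Wide Networks):* If $k_n\ge n$, the exact condition is $\beta_n=o((n/\log n)^{1/p})$ for $p\ge q$, and $\beta_n=o(n^{1/2+1/(2d)})$ for $p<q$.

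*Remark 3 (Conditional Medians):* For $p<q$, width can be traded against weight. Take $p=1$, $d=2$, the logistic sigmoid, and $k_n=\lceil n^a\rceil$ with $0<a<1$. The exact condition is $\beta_n=o(n^{1-a/4})$, whereas (1) requires $\beta_n=o(n^{(1-a)/2}/\sqrt{\log n})$.

## II. Empirical Risk Minimization

A *sigmoid* is a nondecreasing function $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $\infty$. A *neuron* is a function $\phi(x)=\sigma(a^Tx+b)$ with arbitrary $a\in\mathbb R^d$ and $b\in\mathbb R$. As in [13], the candidates are

$$\mathcal F_n=\Big\{c_0+\sum_{i=1}^{k_n}c_i\phi_i:\ \phi_i\text{ neurons},\ \sum_{i=1}^{k_n}|c_i|\le\beta_n\Big\}.$$

Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$, let $\|\cdot\|_n$ be the empirical $L_p$ norm, and put $J_{p,n}(f)=\|f(X)-Y\|_n$. The infimum of $J_{p,n}$ over $\mathcal F_n$ need not be attained. We therefore fix positive tolerances $\epsilon_n\to0$, decreasing as fast as one likes. A *minimizer* is any measurable estimate $m_n\in\mathcal F_n$ with

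$$J_{p,n}(m_n)\le\inf_{f\in\mathcal F_n}J_{p,n}(f)+\epsilon_n.$$

Our sufficiency results thus include exact minimizers. Our necessity result also holds with $\epsilon_n=0$ if $\sigma$ attains the values $0$ and $1$.

For $p=2$, condition (1) is also the one found in Györfi, Kohler, Krzyżak, and Walk [9, Ch. 16]. Bartlett [4] showed that the size of the weights can control generalization regardless of width. Rademacher bounds (Bartlett and Mendelson [5]) lead in this way to the condition $\beta_n^{2p}/n\to0$ for convergence in probability. The strongest earlier bound we know for least squares is that of Srebro, Sridharan, and Tewari [20, Theorem 1]. For bounded $Y$ it yields the sufficient condition $\beta_n^2\log^3n/n\to0$. Other overparametrized estimates are studied by Drews and Kohler [7], Yang and Zhou [22], and Zhan and Xia [23].

Compared with these width-free conditions, (2) gains a power of $n$ when $p\ne2$ and a factor $\log^2n$ when $p=2$. We know of no earlier condition for these estimates that is both necessary and sufficient.

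One part of our result uses a mild property of the sigmoid.

*Definition 2:* A sigmoid is *regular* if there is an $\alpha\ge1$ such that, for all $u\in\mathbb R$, $h>0$, and $0<\gamma\le1/2$,

$$\sigma(u+h)-\sigma(u)>\gamma\quad\Longrightarrow\quad\sigma(u+\gamma^{-\alpha}h)-\sigma(u-\gamma^{-\alpha}h)\ge1-\gamma.$$

The threshold function is regular. So is every Hölder continuous sigmoid that approaches its limits at least polynomially fast. Indeed, the premise then forces $h\ge\gamma^{\alpha_1}$ and forces $[u,u+h]$ to meet an interval $[-\gamma^{-\alpha_2},\gamma^{-\alpha_2}]$ on which $\sigma$ increases by more than $1-\gamma$. This covers the logistic, arctangent, Gaussian, and ramp sigmoids.

Below, $C$ and $c$ are positive constants depending only on $d$, $p$, and $\sigma$, and may change from line to line. All function classes are assumed to have Borel parametrizations by Borel subsets of Euclidean spaces, so the events considered are measurable after completion.

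## III. Approximation Error

We need only one approximation result.

*Lemma 1 (Hornik [12]):* For every sigmoid and every probability measure $\mu$, finite linear combinations of neurons are dense in $L_p(\mu)$.

Suppose that $k_n,\beta_n\to\infty$. For each $\epsilon>0$, Lemma 1 gives a fixed network $f$ with $J_p(f)\le J_p^*+\epsilon$, and $f\in\mathcal F_n$ for large $n$. By the strong law of large numbers, minimizers therefore satisfy

$$\limsup_{n\to\infty}J_{p,n}(m_n)\le J_p^*\quad\text{a.s.}\tag{3}$$

Comparison with the zero function gives $\|m_n\|_n\le2\|Y\|_n+\epsilon_n$. Hence the constant term of $m_n$ satisfies $|c_0|\le\beta_n+2\|Y\|_n+\epsilon_n$. Almost surely, for all large $n$,

$$m_n\in3\beta_n\mathcal N_{k_n},\qquad\text{where }\ \mathcal N_k=\Big\{c_0+\sum_{i=1}^kc_i\phi_i:\ \sum_{i=0}^k|c_i|\le1\Big\}.\tag{4}$$

## IV. Estimation Error

The *diameter* of a class of functions on a finite set $P$ is the supremum of $|f(x)-g(x)|$ over $x\in P$ and members $f,g$. Let $H(t,\mathcal G,P)$ be the logarithm of the least number of parts of diameter at most $t$ on $P$ into which $\mathcal G$ can be split. Let $H(t,\mathcal G,N)$ be its supremum over sets of at most $N$ points.

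*Theorem 1:* Let the functions in $\mathcal G_n$ be bounded in absolute value by $B_n\ge1$, and put $H_n(t)=H(t,\mathcal G_n,2n)$. Suppose that

$$I_n:=\int_0^{B_n}t^{p-1}\min\Big\{1,\frac{H_n(t)+\log n}{n}\Big\}\,dt\to0.$$

If $\mathbf E|Y|^p<\infty$, then with probability one every sequence $f_n\in\mathcal G_n$ with $\limsup J_{p,n}(f_n)\le J_p^*$ satisfies $J_p(f_n)\to J_p^*$.

The proof uses uniform convergence only for functions truncated at a fixed level. Above that level, a one-sided comparison up to a constant factor is enough. The usefulness of such one-sided bounds was emphasized by Mendelson [15]. Ours comes from the following relative deviation inequality, which is of a familiar type (compare [4]) and holds on any measurable space.

*Lemma 2:* Let $H(t,\mathcal G,2n)\le h$ and $u\ge1$. With probability at least $1-2e^{-u}$, all $f\in\mathcal G$ satisfy

$$\mu\{|f|>2t\}\le8\mu_n\{|f|>t\}+12(h+u)/n.$$

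*Proof:* Put $s=6(h+u)$ and take an independent sample $X_1',\dots,X_n'$. If $f$ violates the inequality, then $\#\{i:|f(X_i')|>2t\}$ is binomial with mean above $12$. By Chebyshev's inequality it exceeds half its mean with probability at least $1/2$. The probability of a violation is thus at most twice the probability that some $f$ satisfies

$$\#\{i:|f(X_i')|>2t\}>4\,\#\{i:|f(X_i)|>t\}+s.\tag{5}$$

Fix the $2n$ points, and swap each pair $X_i,X_i'$ independently with probability $1/2$. Split $\mathcal G$ into at most $e^h$ parts of diameter at most $t$ on these points. For a given part, let $A$ consist of the points at which some member exceeds $2t$ in absolute value. Every member then exceeds $t$ in absolute value on $A$.

Let $N$ and $N'$ count the points of the two samples in $A$. The total $M=N+N'$ is unaffected by the swaps. If a member of the part satisfies (5), then $N'>4N+s$, so $M>s$ and $N'-N>3M/5$. Now $N'-N$ is a sum of at most $M$ independent signs. By Hoeffding's inequality, the event has probability at most $e^{-9s/50}\le e^{-h-u}$. Sum over the parts. ■

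Let $T_Lz=\max(-L,\min(z,L))$.

*Lemma 3:* The conclusion of Theorem 1 holds under the following two conditions.

(A) $H_n(t)/n\to0$ for each $t>0$.

(B) There are numbers $r_n\to0$ such that, almost surely, for all large $n$, all $f\in\mathcal G_n$, and all $L\in\{1,2,4,\dots\}$,
$$\|f-T_{4L}f\|^p\le C\|f-T_Lf\|_n^p+r_n.$$

*Proof:* We use Pollard's inequality [9, Theorem 9.1]. For a class $\mathcal G$ with values in $[0,B]$, it bounds the probability that some sample mean deviates from its expectation by more than $\epsilon$ by $8\exp\{H(\epsilon/8,\mathcal G,n)-n\epsilon^2/(128B^2)\}$.

For fixed $L$, the loss $|T_Lf(x)-T_Ly|^p$ is bounded and is Lipschitz in $f(x)$. Thus (A) and the Borel–Cantelli lemma give

$$\sup_{f\in\mathcal G_n}\big|\,\|T_Lf-T_LY\|_n-\|T_Lf-T_LY\|\,\big|\to0\quad\text{a.s.}\tag{6}$$

Also $\|Y-T_LY\|_n\to\eta_L:=\|Y-T_LY\|$ a.s. Work on the event where these limits hold for all dyadic $L$ and (B) holds.

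For $|y|\le L$ we have $|z-y|=|z-T_Lz|+|T_Lz-y|$. Hence a sequence $f_n$ as in the theorem satisfies

$$\limsup\big(\|f_n-T_Lf_n\|_n^p+\|T_Lf_n-T_LY\|_n^p\big)\le\limsup\|f_n-T_LY\|_n^p\le(J_p^*+\eta_L)^p.$$

By (6), it follows that $\limsup J_p(T_Lf_n)\le J_p^*+2\eta_L$. Since $\|T_Lf_n-T_LY\|\ge J_p^*-\eta_L$, it also follows that

$$\limsup\|f_n-T_Lf_n\|_n^p\le\zeta_L:=(J_p^*+\eta_L)^p-(J_p^*-\eta_L)_+^p.$$

Use the first conclusion at level $4L$, and the second together with (B), to get

$$\limsup J_p(f_n)\le J_p^*+2\eta_{4L}+(C\zeta_L)^{1/p}.$$

Both $\eta_{4L}$ and $\zeta_L$ tend to zero as $L\to\infty$. ■

*Proof of Theorem 1:* Since $H_n$ is nonincreasing, $I_n\to0$ implies (A). It also implies $B_n\le n$ for large $n$.

Apply Lemma 2 with $u=3\log n$ at every dyadic $t\in[1,B_n]$. Almost surely, all these inequalities hold for large $n$. With sums over dyadic $t\in[2L,B_n]$, we then have

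$$\|f-T_{4L}f\|^p\le\sum_t(4t)^p\mu\{|f|>2t\}\le C\sum_tt^p\mu_n\{|f|>t\}+C\sum_tt^p\min\Big\{1,\frac{H_n(t)+\log n}{n}\Big\}.$$

The last sum is at most $CI_n$. For the first sum on the right, use

$$\sum_tt^pI_{\{|f|>t\}}\le2|f|^pI_{\{|f|>2L\}}\le2^{p+1}|f-T_Lf|^p.$$

This proves (B). ■

## V. Shattering and Covering Numbers

This section collects the combinatorial tools. Write $\binom N{\le v}=\sum_{i\le v}\binom Ni$. For every real $v>0$,

$$\log\binom N{\le v}\le v\big(1+\log(1+N/v)\big).\tag{7}$$

*Lemma 4 (Dudley [8], Sauer [18], Haussler [10]):*

(a) If $\ell$ ranges over an $r$-dimensional affine space of functions, the sets $\{z:\ell(z)\ge0\}$ form a class of VC dimension at most $r$. This remains true if the inequality is made strict at prescribed points $z$.

(b) A class of VC dimension at most $r$ has at most $\binom N{\le r}\le(N+1)^r$ traces on $N$ points.

(c) For any probability measure and $0<\eta\le1$, such a class has an *$\eta$-net* of size at most $e(r+1)(2e/\eta)^r$. That is, every member differs from some member of this subclass on a set of measure at most $\eta$.

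To see the variant in (a), note that any $r+1$ points satisfy a nontrivial relation $\sum\lambda_i\ell(z_i)=\text{const}$. The pattern given by the signs of the $\lambda_i$ and the opposite pattern cannot both occur.

Half-spaces may be open or closed, and include $\emptyset$ and $\mathbb R^d$. Lemma 4 has three consequences.

(H1) On a finite set, each half-space agrees with some $\{a^Tx\ge1\}$ or its complement. Half-spaces therefore have at most $2(N+1)^d$ traces on $N$ points, and $\eta$-nets of size $C\eta^{-d}$ for finitely supported measures.

(H2) The families $\{S:S\text{ is a half-space containing }x\}$, $x\in\mathbb R^d$, form a class of VC dimension at most $d$.

(H3) The sets $\{(x,u)\in\mathbb R^d\times(0,1):\phi(x)>u\}$, with $\phi$ a neuron, form a class of VC dimension at most $d+1$. Moreover, $\phi=\int_0^1I_{\{\phi>u\}}\,du$ is an average of indicators of half-spaces.

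A set *separates* a pair of points if it contains exactly one of them.

*Lemma 5 (Chazelle and Welzl [6]):* For $d\ge2$, any $2v$ points in $\mathbb R^d$ can be divided into $v$ pairs so that every half-space separates at most $Cv^{1-1/d}$ pairs.

A class *$\tau$-shatters* a set $Q$ if there is a function $r$ on $Q$ such that, for each $E\subset Q$, some member is at least $r+\tau$ on $E$ and at most $r$ on $Q\setminus E$. Bounds like the next one are due to Alon *et al.* [1] and Rudelson and Vershynin [17]. The short proof is the disambiguation argument of Alon, Hanneke, Holzman, and Moran [2].

*Lemma 6:* Let $\mathcal G$ have diameter at most $B$ on a set $P$ of $M$ points, and let $0<\tau\le B$ and $v>0$. If no subset of more than $v$ points is $\tau$-shattered, then

$$H(2\tau,\mathcal G,P)\le Cv\log^2\Big(e+\frac{MB}{v\tau}\Big).$$

*Proof:* After subtracting a fixed function, all values lie in $[0,B]$. A *question* is a pair $(x,i)$ with $x\in P$ and an integer $0\le i\le B/\tau$. There are $N\le2MB/\tau$ questions. A function $g$ answers "high" if $g(x)\ge(i+1)\tau$, answers "low" if $g(x)\le i\tau$, and otherwise gives no answer.

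For $\mathcal A\subset\mathcal G$, let $s(\mathcal A)$ count the sets of questions on which $\mathcal A$ produces all patterns of answers. The empty set is counted when $\mathcal A\ne\emptyset$. Such a set cannot use the same $x$ twice, so $s(\mathcal G)\le\binom N{\le v}$.

If $\mathcal A_+$ and $\mathcal A_-$ are the subclasses giving the two answers to some question, then $s(\mathcal A)\ge s(\mathcal A_+)+s(\mathcal A_-)$. Indeed, a set counted on the right omits that question, and a set counted twice is also counted on the left with the question added.

Given $g$, start with $\mathcal A=\mathcal G$ and go through the questions in a fixed order. Guess the answer whose subclass has the larger $s$, with a fixed rule for ties. If $g$ gives the opposite answer, record the question and replace $\mathcal A$ by the subclass giving that answer. Each replacement at least halves $s(\mathcal A)$ and retains $g$. So at most $\log_2s(\mathcal G)$ questions are recorded.

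The record determines the whole run, and hence a list of answers agreeing with every answer that $g$ gives. Two functions with the same record never give opposite answers, so they differ by less than $2\tau$ on $P$. Two applications of (7) bound the number of records. ■

For $w\in\mathbb R^v$ put $|w|_2^2=v^{-1}\sum_iw_i^2$. The next proof applies Maurey's sampling argument [16] at several scales, as is done for the entropy of convex hulls by Ball and Pajor [3] and in [21, Sec. 2.6].

*Lemma 7:* Let $W\subset\mathbb R^v$. Suppose that for each integer $l\ge0$ there is a map $\pi_l:W\to W$ with at most $K2^{Al}$ values and $|w-\pi_lw|_2^2\le\delta2^{-l}$. Let $\mathcal G$ be a set of combinations $\sum_jc_jw^j$, with $w^j\in W$ and $\sum|c_j|\le1$, that $\tau$-shatters $\{1,\dots,v\}$. Assume one of the following:

(i) each combination has $\sum|c_j|\,|w^j|_2^2\le\delta$, in which case put $k=0$;

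(ii) each combination has at most $k$ terms.

Then $v\le Cm\log(e+K/m)$, where $m=k+\delta/\tau^2$ and $C$ depends only on $A$.

*Proof:* We first recall the sampling argument. Given $N$ vectors $u^j$ and a real $s>0$, there is a set of at most $\exp\{Cs\log(e+N/s)\}$ vectors with the following property. Every $\sum c_ju^j$ with $\sum|c_j|\le1$ and $\sum|c_j||u^j|_2^2\le\eta$ is within distance $\sqrt{2\eta/s}$ of the set. For $s<1$, take $\{0\}$. Otherwise take all averages of $\lfloor s\rfloor$ elements of $\{0,\pm u^j\}$, of which there are at most $\binom{2N+\lfloor s\rfloor}{\lfloor s\rfloor}$. Drawing $\operatorname{sgn}(c_j)u^j$ with probability $|c_j|$, and $0$ otherwise, gives mean squared error at most $\eta/\lfloor s\rfloor$.

Let $s=C_1m$, with $C_1$ a large constant, and choose $L$ with $2^{-L}\le1/s$. For $w\in W$ define $w^{(L)}=\pi_Lw$ and $w^{(l-1)}=\pi_{l-1}w^{(l)}$. Put $\pi w=w^{(0)}$, so that $|w-\pi w|_2\le4\sqrt\delta$.

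The differences $w^{(l)}-w^{(l-1)}$ take at most $K2^{Al}$ values and have squared norm at most $\delta2^{1-l}$. Apply the sampling argument to them with $s2^{-l/2}$ in place of $s$, and sum over $l$. All the vectors $\sum c_j(w^j-\pi w^j)$ are then within $C\sqrt{\delta/s}\le\tau/16$ of a set of at most $\exp\{Cm\log(e+K/m)\}$ vectors.

In case (i) the same holds for $\sum c_j\pi w^j$, since $\sum|c_j||\pi w^j|_2^2\le34\delta$. In case (ii) this sum lies in one of at most $\binom K{\le k}$ subspaces of dimension at most $k$. In both cases $\mathcal G$ lies within $\tau/8$ of a union of $e^h$ affine subspaces of dimension at most $k$, where $h\le Cm\log(e+K/m)$.

Let $r$ witness the shattering. Let $g\in\mathcal G$ realize $E\subset\{1,\dots,v\}$, and let $g'$ be its approximation in this union. The set $\{i:g_i'\ge r_i+\tau/2\}$ differs from $E$ in at most $v/16$ places. By Lemma 4,

$$2^v\le e^h\binom v{\le k}\binom v{\le v/16}.$$

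If $v>16k$, the right side is at most $e^h(16e)^{v/8}\le e^{h+v/2}$, and so $v\le6h$. Otherwise $v\le16m$. ■

## VI. Covering Numbers of Networks

*Theorem 2:* For $k\ge1$, $N\ge2$, and $0<t\le1$,

$$H(t,\mathcal N_k,N)\le C\Phi(t)+C\min(k,1/t)\log(e/t)\log N,$$

where $\Phi(t)$ may be taken to be any of the following:

(a) $t^{-q}$;

(b) $k\log(e/t)$;

(c) $k\log^4(e+t^{-q}/k)$, provided that $d\ge2$ and $\sigma$ is regular.

The exponent $q$ is known from $L_2$ approximation and entropy; see Makovoz [14], van der Vaart and Wellner [21], and Siegel and Xu [19]. Here the distance is the maximum over arbitrary points, and yet $\Phi$ carries no factor $\log N$. This is what makes an exact consistency condition possible.

Fix a set $P$ of at most $N$ points. By (H3), each $f\in\mathcal N_k$ can be written on $P$ as a finite sum $\sum_Sc_SI_S$ over half-spaces with $\sum|c_S|=1$, any spare weight being put on $\emptyset$. Fix such a representation and define

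$$\rho_f(x,y)=\sum_S|c_S|\,|I_S(x)-I_S(y)|\ \ge\ |f(x)-f(y)|,\qquad x,y\in P.$$

We describe this pseudometric by sampling half-spaces, in the manner of Haussler and Welzl [11].

*Lemma 8:* For $0<s\le1$, the class $\mathcal N_k$ can be split into at most $\exp\{Cs^{-1}\log(e/s)\log N\}$ parts with the following property. For each part and each $\delta\in[s,1]$, there is a map $\pi_\delta:P\to P$ with at most $C\delta^{-d}$ values such that $\rho_f(x,\pi_\delta x)\le\delta$ for all $x\in P$ and all $f$ in the part.

*Proof:* Draw $r=\lceil Cs^{-1}\log(e/s)\rceil$ half-spaces independently with probabilities $|c_S|$. Let $\hat\rho(x,y)$ be the fraction of them that separate $x$ and $y$. By (H2), the functions $S\mapsto|I_S(x)-I_S(y)|$ have at most $(2r+1)^{2d}$ restrictions to any $2r$ half-spaces. Lemma 2, with $t=1/3$ and $u=1$, shows that some draw satisfies $\rho_f\le8\hat\rho+s/2$ on $P\times P$.

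Classify $f$ by the traces on $P$ of such a draw. By (H1) there are at most $(2(N+1)^d)^r$ parts, and each has a single $\hat\rho$. By (H2) and Lemma 4(c), there is a map $\pi_\delta$ with at most $C\delta^{-d}$ values and $\hat\rho(x,\pi_\delta x)\le\delta/16$. ■

Regularity is used only in the next lemma. The difficulty is that a neuron has $d+1$ parameters while a half-space has $d$. We remove the extra parameter by passing to differences along a matching.

*Lemma 9:* Let $d\ge2$ and let $\sigma$ be regular. A set that is $\tau$-shattered by $\mathcal N_k$ has at most $Ck\log(e+\tau^{-q}/k)$ points.

*Proof:* It suffices to consider a shattered set of $2v$ points with $v\ge k$. By Lemma 5, it can be divided into pairs $(x_i,y_i)$ so that each half-space separates at most $\theta v$ pairs, where $k^{-1/d}\le\theta\le\min(1,Ck^{-1/d})$. Let $W$ consist of the vectors $w=(\phi(x_i)-\phi(y_i))_{i\le v}$, with $\phi$ a neuron. By (H3),

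$$|w_i|\le1,\qquad\sum_i|w_i|\le\theta v.$$

We claim that there is a constant $A$ such that, for $0<\gamma\le1/2$, every $W'\subset W$ whose distinct members satisfy $|w-w'|_2^2>16\gamma\theta$ has

$$\#W'\le C\theta^{-d}\gamma^{-A}.\tag{8}$$

Call $i$ *active* for $w$ if $|w_i|>\gamma$. Inactive indices contribute at most $\gamma\theta$ to $|w|_2^2$. A vector with fewer than $\gamma\theta v$ active indices has $|w|_2^2\le2\gamma\theta$, so $W'$ contains at most one such vector. For every other member, fix its parameters $(a,b)$. Its *anchors* are the $\lceil\gamma\theta v\rceil$ active indices with the smallest values of $|a^T(x_i-y_i)|$.

We bound the number of members of $W'$ having a given anchor, say $i=1$. For such a member set

$$\ell(x)=\frac{a^T(x-y_1)}{a^T(x_1-y_1)},\qquad\Lambda=\lceil\gamma^{-\alpha}\rceil+1.$$

Since index $1$ is active, regularity shows that $\phi$ varies by at most $\gamma$ on each of $\{\ell\ge\Lambda\}$ and $\{\ell\le-\Lambda\}$. For every active $i$, the interval between $\ell(x_i)$ and $\ell(y_i)$ therefore meets $(-\Lambda,\Lambda)$. Since index $1$ is an anchor, fewer than $\gamma\theta v$ of these intervals have length below $1$. All other active indices belong to

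$$D(\ell)=\big\{i:\ \{\ell\ge r\}\text{ separates }x_i,y_i\text{ for some integer }|r|\le\Lambda\big\}.$$

This set has at most $3\Lambda\theta v$ elements.

The functions $\ell$ lie in an affine space of dimension $d-1$. Apply Lemma 4 to the sets $\{(x,r):\ell(x)\ge r\}$, with the uniform measure on the points $(x_i,r)$ and $(y_i,r)$, $|r|\le\Lambda$, and with $\eta=\gamma\theta/(6\Lambda)$. This gives at most $C(\Lambda/(\gamma\theta))^{d-1}$ functions $\ell'$ such that each $\ell$ satisfies $\#(D(\ell)\setminus D(\ell'))\le\gamma\theta v$ for one of them. The indices outside this $D(\ell')$ contribute at most $3\gamma\theta$ to $|w|_2^2$.

For fixed $\ell'$, use (H3) and Lemma 4(c) to split the neurons into $C(\Lambda/\gamma)^{d+1}$ groups. Within a group, the mean absolute difference of two neurons over the endpoints of the pairs in $D(\ell')$ is at most $\gamma/(6\Lambda)$. The indices in $D(\ell')$ then contribute at most $2\gamma\theta$ to $|w-w'|_2^2$.

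Two vectors with the same $\ell'$ and the same group thus have $|w-w'|_2^2\le(12+2)\gamma\theta$, and cannot be distinct members of $W'$. Each member considered has at least $\gamma\theta v$ anchors among $v$ indices. Hence

$$\#W'\le1+\frac{C}{\gamma\theta}\Big(\frac{\Lambda}{\gamma\theta}\Big)^{d-1}\Big(\frac\Lambda\gamma\Big)^{d+1},$$

which proves (8).

Now let $\lambda=\max(2,\tau^{-q}/k)$. Take maximal separated sets in (8) with $\gamma=\lambda^{-2}2^{-l}$. They show that $W$ satisfies the hypothesis of Lemma 7 with $\delta=16\lambda^{-2}\theta$ and $K\le Ck\lambda^{2A}$. Since $2/q=1+1/d$,

$$\delta/\tau^2\le C\lambda^{-2}k^{-1/d}(\lambda k)^{1+1/d}\le Ck.$$

The vectors $(f(x_i)-f(y_i))_i$, $f\in\mathcal N_k$, $\tau$-shatter $\{1,\dots,v\}$: choose $f$ high at one end of each pair and low at the other. Lemma 7(ii) gives $v\le Ck\log\lambda$. ■

*Proof of Theorem 2:* We begin with the crude bound

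$$H(t,\mathcal N_k,N)\le Ck\log(eN/t).\tag{9}$$

Apply (H3) at the levels $u$ that are multiples of $t/2$. This splits the neurons into at most $(2N/t+1)^{d+1}$ parts of diameter at most $t/2$ on $P$. The coefficient vectors split into $(C/t)^{k+1}$ parts of $l_1$-diameter at most $t/2$. Together these give (9).

For $k\le1/t$, (9) proves the theorem. It remains to prove the stated bounds with $1/t$ in place of $\min(k,1/t)$.

For (b), use Lemma 8 with $s=\delta=t/4$. Then apply (9), with diameter $t/2$, on the at most $Ct^{-d}$ points of $\pi_\delta(P)$.

For (a) and (c), put $j=t^{-q}$. Let $r=j$ in case (a) and $r=\min(k,j)$ in case (c), and let $\lambda=\log(ej/r)$. We show that every $\mathcal G\subset\mathcal N_k$ of diameter at most $2t$ on $P$ satisfies

$$H(t,\mathcal G,P)\le Cr\lambda^3+Ct^{-1}\log(e/t)\log N.\tag{10}$$

This suffices. The class $\mathcal N_k$ has diameter at most $2$, so we may apply (10) successively at the scales $1,1/2,1/4,\dots$ and add the bounds. In case (a) the sums are geometric. In case (c), the first terms at scales with $j\le k$ add up to at most $Ck$, and there are at most $C\log(e+t^{-q}/k)$ further scales.

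The second term of (10) pays for Lemma 8 with $s=t/16$, so we may assume that $\mathcal G$ lies in one of its parts. Define

$$\delta_0=\max(rt^2,t/8),\qquad\delta_l=2^{-l}\delta_0,\qquad\tau_l=2^{-l/4}t/20.$$

Let $L\ge0$ be the first index with $\delta_L\le t/8$. For $0\le l\le L$ we have $t/16\le\delta_l\le1$, and $P_l=\pi_{\delta_l}(P)$ satisfies

$$\#P_l\le C\delta_l^{-d}\le C2^{dl}\,r\,(j/r)^{d+1}.\tag{11}$$

Put $D_0f=f$ on $P_0$. For $l\ge1$, put $D_lf(z)=f(z)-f(\pi_{\delta_{l-1}}z)$ on $P_l$. Each class $D_l\mathcal G$ has diameter at most $4t$.

Given $x\in P$, let $x_L=\pi_{\delta_L}x$ and $x_{l-1}=\pi_{\delta_{l-1}}x_l$. Then

$$\Big|f(x)-\sum_{l=0}^LD_lf(x_l)\Big|=|f(x)-f(x_L)|\le t/8.$$

Since $t/4+\sum_l2\tau_l<t$, it is enough to show that $\sum_lH(2\tau_l,D_l\mathcal G,P_l)\le Cr\lambda^3$.

Consider $l=0$. If $r=j$, divide the range at each point of $P_0$ into $20$ equal intervals. By (11) this costs at most $Cr$. If $r=k<j$, Lemma 9 bounds the size of a $\tau_0$-shattered set by $Cr\lambda$. Lemma 6 and (11) then give a cost of at most $Cr\lambda^3$.

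Consider $1\le l\le L$, in which case $\delta_0=rt^2$. Suppose that $D_l\mathcal G$ $\tau_l$-shatters $z_1,\dots,z_v$. Put $z_i'=\pi_{\delta_{l-1}}z_i$ and $w^S=(I_S(z_i)-I_S(z_i'))_{i\le v}$. On these points $D_lf=\sum c_Sw^S$, and

$$\sum_S|c_S|\,|w^S|_2^2=\frac1v\sum_i\rho_f(z_i,z_i')\le\delta_{l-1}.$$

Moreover, $|w^S-w^{S'}|_2^2$ is at most four times the fraction of the $2v$ endpoints that lie in $S\triangle S'$. By (H1), Lemma 7(i) applies with $A=d$, $K=C\delta_{l-1}^{-d}$, and $m=\delta_{l-1}/\tau_l^2=800\,r2^{-l/2}$. Together with (11), it gives $v\le Cr2^{-l/2}(l+\lambda)$. By Lemma 6,

$$H(2\tau_l,D_l\mathcal G,P_l)\le Cr2^{-l/2}(l+\lambda)^3.$$

Summing over $l$ proves (10). ■

## VII. Neural Networks

We can now state the main result. Recall that $q=2d/(d+1)$ and

$$\Delta_n=\frac{\beta_n^p}{n}\Big(\log n+\min(k_n,n)^{1-p/q}\Big).$$

*Theorem 3:* Let $d\ge1$, $1\le p<\infty$, $k_n\to\infty$, and $\beta_n\to\infty$. Assume at least one of the following:

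(a) $p\ge q$;

(b) $\liminf k_n/n>0$;

(c) $\sigma$ is regular, and either $p>1$ or $k_n\ge\log^5n$ for all large $n$.

Then the following statements are equivalent.

(i) Every sequence of minimizers is universally consistent.

(ii) For $X$ uniform on $[0,1]^d$ and $Y=0$, every sequence of minimizers satisfies $J_p(m_n)\to0$ in probability.

(iii) $\Delta_n\to0$.

Without any of (a)–(c), it is still true that (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and that $\Delta_n\sqrt{\log n}\to0$ implies (i).

The first condition in (1) implies $\Delta_n=O(n^{-1/2}\log n)$. So the last assertion contains [13, Theorem 3] for every sigmoid and every $p$.

For necessity we need a network that vanishes on the data but has large norm. It is built from oscillating ridge functions, which are also used in the lower bounds of [14] and [19]. We confine them to a corner of the cube that holds fewer observations than there are neurons.

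*Lemma 10:* Let $X$ be uniform on $[0,1]^d$, let $k\ge4$, and put $\kappa=\min(k,n)$. For $n$ larger than a constant, with probability at least $1/2$ there is a function $f=\sum_{i=1}^kc_iI_{S_i}$ such that $\sum|c_i|\le1$,

$$f(X_1)=\dots=f(X_n)=0,\qquad\|f\|^p\ge c\,\frac{\log n+\kappa^{1-p/q}}{n},$$

and the $S_i$ are half-spaces bounded by hyperplanes that avoid the data.

*Proof:* We give one construction for each term, and use whichever term is larger.

Divide $[0,1]$ into $\lceil2n/\log n\rceil$ equal intervals. The expected number of them that contain no first coordinate of an observation tends to infinity. These events are negatively correlated, so some interval is empty with probability tending to one. Half the indicator of the corresponding slab uses two half-spaces and has $\|f\|^p\ge c\log n/n$.

For the second term, let $R=\lfloor\kappa^{1/d}\rfloor$ and $M=R^d$, so that $2^{-d}\kappa\le M\le\kappa$. Define $h$ by $(2dh)^d=M/(4n)$. By Markov's inequality, with probability at least $1/2$ the cube $[0,2dh]^d$ contains $m\le M/2$ observations. Rescale by $z=x/h$ and call these observations $z_1,\dots,z_m$.

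For $j\in\{R,\dots,2R-1\}^{d-1}$, put $a_j=(1,j/R)\in[1,2]^d$. For $\gamma=(\gamma_{jl})\in\mathbb R^M$, with Euclidean norm $|\gamma|$, define

$$g_j(u)=\sum_{l=R}^{2R-1}\gamma_{jl}\sin(2\pi lu),\qquad F_\gamma(z)=\sum_jg_j(a_j^Tz)\,I_{\{a_j^Tz\le2d\}}.$$

Since $g_j(2d)=0$, on the positive orthant we have

$$F_\gamma(z)=-\sum_j\int_0^{2d}g_j'(b)\,I_{\{a_j^Tz\le b\}}\,db.\tag{12}$$

The half-spaces in (12) meet the orthant only inside $[0,2d]^d$. By the Cauchy–Schwarz inequality, their total weight satisfies

$$V:=\sum_j\int_0^{2d}|g_j'|\le CR\sum_j\Big(\sum_l\gamma_{jl}^2\Big)^{1/2}\le CR^{(d+1)/2}|\gamma|=CM^{1/q}|\gamma|.\tag{13}$$

On $[0,1]^d$, all the indicators in the definition of $F_\gamma$ equal one. Integration over the first coordinate gives

$$\int_{[0,1]^d}F_\gamma^2=\frac12\sum_l\int_{[0,1]^{d-1}}\Big|\sum_j\gamma_{jl}e^{2\pi\mathrm i(l/R)j^Ty}\Big|^2dy\ge2^{-d}|\gamma|^2.$$

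For the inequality, restrict the $l$th integral to $[0,R/l]^{d-1}$, where the exponentials are orthogonal.

The equations $F_\gamma(z_i)=0$, $i\le m$, define a subspace of dimension at least $M/2$. Let $\gamma$ be a standard Gaussian vector in it. The variance $s(z)^2$ of $F_\gamma(z)$ is at most $M$, and its integral over $[0,1]^d$ is at least $2^{-d-1}M$. Therefore

$$\mathbf E\int_{[0,1]^d}|F_\gamma|=\sqrt{2/\pi}\int_{[0,1]^d}s\ \ge\ c\sqrt M\ \ge\ c\,\mathbf E|\gamma|.$$

So the subspace contains a unit vector $\gamma$ for which $F=F_\gamma$ has $\int_{[0,1]^d}|F|\ge c$.

Consider the linear map

$$\Gamma(f)=\Big(f(z_1),\dots,f(z_m),\int_{[0,1]^d}f\operatorname{sgn}F\Big)\in\mathbb R^{m+1}.$$

By (12), $\Gamma(F/V)$ is the mean of a probability distribution on the vectors $\Gamma(\pm I_S)$. We may discard the null set of half-spaces $S$ whose boundaries meet the data. In finite dimension, the mean of a distribution on a bounded set lies in the convex hull of that set. By Carathéodory's theorem, $\Gamma(F/V)=\Gamma(f)$ for a convex combination $f$ of at most $m+2\le k$ of the functions $\pm I_S$.

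This $f$ vanishes at all the observations, and $\int_{[0,1]^d}|f|\ge cM^{-1/q}$ by (13). In the original coordinates, Jensen's inequality gives

$$\|f\|^p\ge c\,h^dM^{-p/q}\ge c\,\kappa^{1-p/q}/n.\qquad\blacksquare$$

*Proof of Theorem 3:* Clearly (i) implies (ii).

*Necessity.* Take the distribution in (ii) and the function $f$ of Lemma 10 with $k=k_n$. Its half-spaces can be moved slightly, without changing their traces on the data, so that their parameters are rational. The requirement of vanishing on the data is a homogeneous linear system for the weights with integer coefficients, so its rational solutions are dense. Thus a function close to $\beta_nf/2$ has rational parameters, has weights of absolute sum at most $\beta_n$, vanishes on the data, and has $p$th power of its norm at least $c\Delta_n$.

Replace each indicator $I_{\{a^Tx\le b\}}$ by $\sigma(s(b-a^Tx))$, and let the integer $s$ tend to infinity. The resulting networks converge at the data and in $L_p(\mu)$. For large $n$, with probability at least $1/2$, there is therefore a $g\in\mathcal F_n$ with rational parameters such that

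$$J_{p,n}(g)\le\epsilon_n,\qquad J_p(g)^p\ge c\Delta_n.$$

If $\sigma$ attains $0$ and $1$, we even get $J_{p,n}(g)=0$.

Let $m_n$ be the first such $g$ in a fixed enumeration, and let $m_n=0$ if there is none. This is a measurable minimizer, and $\mathbf P\{J_p(m_n)^p\ge c\Delta_n\}\ge1/2$ for large $n$. Hence (ii) implies (iii).

*Sufficiency, except when $d=p=1$.* By (3), (4), and Theorem 1, it is enough to show that $I_n\to0$ for $\mathcal G_n=3\beta_n\mathcal N_{k_n}$ and $B_n=3\beta_n$. Write $k=k_n$ and $\kappa=\min(k,n)$. Let $\Phi$ be the least of the bounds available in Theorem 2. After rescaling,

$$I_n\le\frac{C\beta_n^p}{n}(\log n+G_1+G_2),$$

where

$$G_1=\int_0^1t^{p-1}\min(n,\Phi(t))\,dt,\qquad G_2=\log n\int_0^1t^{p-1}\min(\kappa,1/t)\log(e/t)\,dt.$$

To bound $G_1$, first use $\Phi(t)\le t^{-q}$ and split the integral at $n^{-1/q}$. This gives

$$G_1\le C\log n\quad(p\ge q),\qquad G_1\le Cn^{1-p/q}\quad(p<q).$$

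Suppose that $p<q$, so that $d\ge2$. If $\sigma$ is regular, split at $k^{-1/q}$ and use Theorem 2(c) below that point:

$$G_1\le k^{1-p/q}\int_0^1s^{p-1}\log^4(e+s^{-q})\,ds+\int_{k^{-1/q}}^1t^{p-1-q}\,dt\le Ck^{1-p/q}.$$

For an arbitrary sigmoid, split at $(k\log(ek))^{-1/q}$ and use Theorem 2(b). This gives $G_1\le C(k\log(ek))^{1-p/q}$, where $1-p/q<1/2$.

Next, $G_2\le C\log n$ if $p>1$. If $p=1$, then $d\ge2$ and $G_2\le C\log n\log^2(e\kappa)$. When $\kappa\ge\log^5n$, this is at most $C\kappa^{1/4}\le C\kappa^{1-1/q}$. Otherwise it is at most $C\log n(\log\log n)^2$.

Together these bounds give $I_n=O(\Delta_n)$ under each of (a), (b), and (c). They give $I_n=O(\Delta_n\sqrt{\log n})$ in general.

*Sufficiency when $d=p=1$.* Here $B_n\log n/n\to0$, and we check the conditions of Lemma 3 directly. Each $f\in\mathcal G_n$ is a difference of two nondecreasing functions bounded by $B_n$. Round these to multiples of $t/2$ and record the positions of their jumps among the $2n$ points. This gives $H_n(t)\le C(1+B_n/t)\log n=o(n)$, which is (A).

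For (B), we may write $X_i=Q(U_i)$, where $Q$ is the quantile function of $\mu$ and the $U_i$ are independent and uniform on $(0,1)$. Divide $(0,1)$ into $m=\lfloor n/(24\log n)\rfloor$ equal intervals. By Chernoff's bound, the probability that some interval contains fewer than $n/(2m)$ of the $U_i$ is at most $me^{-n/(8m)}\le n^{-2}$. Almost surely this happens only finitely often.

The function $g=(|f\circ Q|-L)_+$ has total variation at most $B_n$. On each interval, it is bounded by its sample average there plus its oscillation there. Summing over the intervals gives

$$\|f-T_{4L}f\|\le\int_0^1g\le2\|f-T_Lf\|_n+B_n/m.$$

Since $B_n/m\to0$, this is (B). ■

## VIII. Concluding Remarks

Condition (2) reflects two ways in which a network can vanish on the data while being large elsewhere. Two neurons can place a spike in an empty slab, and $k$ neurons can oscillate in a region holding about $k$ observations. Under the assumptions of Theorem 3, excluding these two possibilities for one noiseless distribution gives almost sure consistency for all distributions.

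*Remark 4 (Series Estimates):* Theorem 1 also applies to the series estimates of [13, Theorem 2]. These combine $k_n$ uniformly bounded basis functions with coefficients of absolute sum at most $\beta_n$. Covering the coefficients gives $H_n(t)\le k_n\log(e+C'\beta_n/t)$, with $C'$ depending on the uniform bound. Under the same denseness assumption, $k_n,\beta_n\to\infty$ and $(k_n+\log n)\beta_n^p/n\to0$ therefore imply universal consistency.

*Remark 5 (Cases Not Settled Exactly):* We have not determined the exact condition in two situations, both with $d\ge2$ and $\liminf k_n/n=0$. The first is $p<q$ with a sigmoid that is not regular. There our necessary and sufficient conditions differ by a factor of at most $\sqrt{\log n}$. The second is $p=1$ with a regular sigmoid and $k_n<\log^5n$ infinitely often. There the proof leaves a factor of at most $(\log\log n)^2$.

*Remark 6 (Choice of the Minimizer):* Like the theorem of Lugosi and Zeger, Theorem 3 concerns all minimizers. It does not exclude that a particular rule for choosing among them, or a truncation of the fitted network, is consistent when (2) fails.
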